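# Instance-Optimal Conditioning of Gaussian Random Variables on Arbitrary Sets of Point Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Gaussian random variable $X$ with values in a Banach space, together with point measurements of a Gaussian field of Matérn type with non-integer smoothness. The positions, the noise levels, and the dependence between $X$ and the measurements are arbitrary. We give a reweighted greedy algorithm that selects $O(n/\delta)$ measurements whose conditional covariance error, in operator norm, is at most $1+\delta$ times that of the best $n$ measurements. No bounded conditioning operator is needed, and there is no logarithmic or additive loss. For Matérn fields the constant depends only on the smoothness and the dimension. For finitely many candidates the algorithm takes polynomially many steps, and no polynomial-time method improves the order $n/\delta$ unless P = NP. The result rests on a convexity theorem: after constant oversampling, one deterministic design dominates all random designs with given inclusion probabilities, for all $X$ at once. Its proof uses Fefferman's finiteness principle for Whitney's extension problem.

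## 1 Introduction

In kriging, computer experiments and Bayesian inverse problems, one wants to know a Gaussian random variable $X$ but can only measure another one, $Y$. Both are often infinite-dimensional, and only a finite set $A$ of measurements $Y_A$ can be taken. Conditioning on suitable growing sets converges to conditioning on $Y$ [27]. The quantitative problem is to choose $A$ so that

$$
\varepsilon(A):=\|\operatorname{cov}(X|Y_A)-\operatorname{cov}(X|Y)\|
$$

is small.

Winkle, Steinwart and Haasdonk [29] obtained rates for this error. They assume that $\mathbb E(X|Y)=MY$ for a bounded operator $M$, run the $P$-greedy algorithm on $Y$, and transfer its rate to $X$. As they show, $M$ need not exist. Moreover, a selection that ignores $X$ can be arbitrarily slower than the best one, see Example 4.1. The natural benchmark is therefore

$$
\sigma_n:=\inf_{|A|\le n}\varepsilon(A).
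$$

For general Gaussian vectors, approaching this benchmark contains sparse regression, which is hard even with substantial oversampling [14].

We show that the benchmark can be reached when $Y$ consists of possibly noisy point values of a Sobolev field of non-integer smoothness. For every $X$, $n$ and $\delta\in(0,1]$, our algorithm finds a set $B$ with

$$
|B|\le Cn/\delta,\qquad \varepsilon(B)\le(1+\delta)\,\sigma_n, \tag{1}
$$

see Theorem 3.3 and Corollary 3.4. The constant does not depend on $X$, on its Banach space, on the noise levels, or on the number and geometry of the candidate points. Theorem 3.5 gives the same conclusion for the error of the conditional mean.

The main step is Theorem 3.1, which turns a probability measure on the candidate points into a design. Convex optimization over measures is classical for independent observations [17], and rounding theorems are known for finite-dimensional linear models [1]. For correlated observations there are asymptotic design densities [25] and convex relaxations [24]. Theorem 3.1 provides a non-asymptotic rounding with bounded loss for an infinite-dimensional field.

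To our knowledge, (1) is new. The closest results are the following.

- For $X=Y$ and the uniform norm, point values match general linear measurements after constant oversampling [23], and greedy versions are studied in [22]. There the target is the observed field itself.
- Target-dependent greedy interpolation and quadrature have known rates on classes of targets [15, 26, 28]. These rates are expressed through the class, and not through $\sigma_n$ of the given target.
- Minimax sensor placement is solved with logarithmic oversampling if the variance reduction is submodular [18]. Example 4.3 shows that submodularity fails by an arbitrary factor in our setting. Guarantees without it have instance-dependent constants [3, 7], see also [21].
- Near-best algorithms are known for tree approximation of one function [4] and for the average variance in Markov fields of bounded tree-width [19].

The proofs borrow several ideas. The finiteness principle goes back to Brudnyi and Shvartsman [6], and we use Fefferman's form [12]. Its algorithmic use was developed in [13]. We also use net hierarchies [16], partitions into rings [9], barycentric spanners [2], and the iterative reweighting of Clarkson [8] and Brönnimann and Goodrich [5].

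There are three limitations. Unlike [29], we treat only point measurements. We do not cover integer smoothness. Finally, the constants inherited from [12] are large, so we make no claim of practical efficiency.

Section 2 fixes the setting and Section 3 states the results. Section 4 contains examples, Section 5 the proofs, and Section 6 two examples on what cannot be improved.

## 2 Preliminaries

Throughout, $E$ is a separable Banach space and $B_{E'}$ is the closed unit ball of its dual. The set $S\subset\mathbb R^d$ of candidate points is non-empty and at most countable. It may be unbounded. A *design* is a finite subset of $S$. We write $\mathbb B(a,r)$ for open Euclidean balls.

**Assumption A.** The $E$-valued random variable $X$ and the real random variables $Y=(Y_x)_{x\in S}$ are centered and jointly Gaussian.

We put $Y_A:=(Y_x)_{x\in A}$, $Z:=\mathbb E(X|Y)$ and $Z_A:=\mathbb E(X|Y_A)$.

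### 2.1 Gaussian Hilbert Spaces

Let $G_Y$ be the closed span of the $Y_x$ in $L^2$. For a design $A$, let $\Pi_A$ be the orthogonal projection in $G_Y$ onto the span of $Y_A$, and let $Q_A:=I-\Pi_A$. Gaussian conditioning is orthogonal projection, see [29, Section 3]. Hence

$$
\big\langle(\operatorname{cov}(X|Y_A)-\operatorname{cov}(X|Y))e',e'\big\rangle=\|Q_Ae'(Z)\|^2,\qquad e'\in E'.
$$

The operator on the left is symmetric and positive, so its norm from $E'$ to $E$ is

$$
\varepsilon(A)=\sup_{e'\in B_{E'}}\|Q_Ae'(Z)\|^2 . \tag{2}
$$

### 2.2 Sobolev Observations

Fix $\nu\in(0,\infty)\setminus\mathbb N$ and put $s:=\nu+d/2$. The reproducing kernel $\kappa$ of $H^s:=H^s(\mathbb R^d)$ is the Matérn kernel of smoothness $\nu$. Let $\tau:\mathbb R^d\to[0,\infty)$ be any function that vanishes outside $S$, and define

$$
K(x,y):=\kappa(x,y)+\tau(x)^2\,\mathbf 1_{x=y}.
$$

**Assumption S.** There is a $\Lambda\ge1$ such that, for all finitely supported $c:S\to\mathbb R$,

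$$
\Lambda^{-1}\sum_{x,y}c_xc_yK(x,y)\le \operatorname{Var}\Big(\sum_xc_xY_x\Big)\le\Lambda\sum_{x,y}c_xc_yK(x,y).
$$

This assumption covers the following situations.

- A Matérn field $\xi$ of any variance and length scale, observed with independent noise of any variances, satisfies it with $\Lambda=1$ after rescaling.
- The field may be replaced by any field on a set in $\mathbb R^d$ whose reproducing kernel Hilbert space (RKHS) is the restriction of $H^s$, with an equivalent norm.
- If such a field is observed without noise on a compact set, take for $S$ a countable dense subset. By continuity of the kernel, this changes neither $G_Y$ nor $\sigma_n$.
- Repeated noisy measurements at one position are allowed. Assign to the $l$-th noisy measurement, with position $x_l$ and noise level $\tau_l$, a new position $x_l'$ with $\|\xi(x_l')-\xi(x_l)\|\le2^{-l-1}\tau_l$. This changes all variances by at most a factor $4$.

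The RKHS $\mathcal H$ of $K$ consists of the functions $u=f+\tau\zeta$ with $f\in H^s$ and $\zeta\in\ell^2(\{\tau>0\})$, and $\|u\|_{\mathcal H}^2=\|f\|_{H^s}^2+\|\zeta\|_{\ell^2}^2$. For a function $w$ on a finite set $F\subset\mathbb R^d$ we put

$$
\|w\|_F:=\min\{\|v\|_{\mathcal H}:v=w\text{ on }F\}=\big(w_F^{\top}K_F^{-1}w_F\big)^{1/2},
$$

where $K_F$ is the kernel matrix. Equivalently, $\|w\|_F$ is the maximum of $\lambda(w)$ over all $\lambda=\sum_{x\in F}c_x\delta_x$ with $\|\lambda\|_{\mathcal H'}\le1$.

### 2.3 Weak Greedy Selection

Let $\mathcal L$ be a bounded subset of a Hilbert space. The weak greedy algorithm with parameter $\gamma\in(0,1]$ repeatedly picks an element of $\mathcal L$ whose distance to the span of the earlier picks is at least $\gamma$ times the supremum of these distances [10].

### 2.4 The Finiteness Principle

Write $\nu=k+\beta$ with $k\in\mathbb N_0$ and $\beta\in(0,1)$. The space $H^s$ embeds continuously into the Hölder space $C^{k,\beta}(\mathbb R^d)$.

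**Theorem 2.1 (Fefferman [12]).** There are $m\in\mathbb N$ and $C>0$, depending only on $\nu$ and $d$, with the following property. Let $P\subset\mathbb R^d$ be finite, $w:P\to\mathbb R$ and $\tau:P\to[0,\infty)$. Suppose that for every $F\subset P$ with $|F|\le m$ there is a $g_F$ with $\|g_F\|_{C^{k,\beta}}\le1$ and $|g_F-w|\le\tau$ on $F$. Then there is a $g$ with $\|g\|_{C^{k,\beta}}\le C$ and $|g-w|\le C\tau$ on $P$.

This is the main theorem of [12] for the modulus of continuity $t^\beta$ and the Whitney convex sets of jets $\{p:|p(x)|\le\tau(x)\}$. For $k=0$ it is elementary with $m=2$: truncate $\min_{y\in P}(w(y)+\tau(y)+|x-y|^\beta)$ to $[-1,1]$.

## 3 Main Results

Assumptions A and S are in force in this section. The first theorem associates a design $B$ with a probability measure $\mu$. Once $Y_B$ is known, the benefit of further measurements is bounded by a sum of scores, and the average score under $\mu$ is small.

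**Theorem 3.1.** There is a $C_0=C_0(\nu,d,\Lambda)\ge1$ such that the following holds. For every probability measure $\mu$ on $S$ and every $N\in\mathbb N$ there is a design $B=B(\mu,N)$ with $|B|\le C_0N$. Moreover, for every $g\in G_Y$ there is a function $\ell_g:S\to[0,1]$ with

$$
\int\ell_g\,d\mu\le \frac{C_0}{N} \tag{3}
$$

such that every design $A$ satisfies

$$
\|Q_{A\cup B}\,g\|^2\ge\Big(1-C_0\sum_{x\in A}\ell_g(x)\Big)\|Q_Bg\|^2. \tag{4}
$$

The construction in Section 5 is explicit. It covers $S$ by cells of mass $O(1/N)$ and selects boundedly many points in $O(N)$ of them by the weak greedy algorithm. The score $\ell_g$ is computed from the conditional covariances $\operatorname{cov}(g,Y_x|Y_B)$.

It follows that the set of designs behaves like a convex set, up to constant oversampling.

**Corollary 3.2.** Let $A$ be any random design with $\mathbb P(x\in A)\le n\mu(x)$ for all $x\in S$. Then $B=B(\mu,N)$ satisfies, for every $X$ and in the sense of quadratic forms,

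$$
\Big(1-\frac{C_0^2n}{N}\Big)\big(\operatorname{cov}(X|Y_B)-\operatorname{cov}(X|Y)\big)\le\mathbb E_A\big(\operatorname{cov}(X|Y_A)-\operatorname{cov}(X|Y)\big).
$$

It remains to find a good measure. For this we apply the greedy criterion of [29] to $Z$ instead of $Y$, and use the selected functional to update $\mu$.

**Reweighted greedy algorithm.** Fix $N,T\in\mathbb N$, $\gamma\in(0,1]$, and a probability measure $\mu_1$ that is positive at every point of $S$. For $t=1,\dots,T$:

1. Put $B_t:=B(\mu_t,N)$.
2. Choose $e_t'\in B_{E'}$ such that $g_t:=e_t'(Z)$ satisfies $\|Q_{B_t}g_t\|^2\ge\gamma^2\varepsilon(B_t)$.
3. Let $\ell_t$ be the score of $g_t$ for $B_t$, and let $\mu_{t+1}$ be the normalization of $(1+\ell_t)\mu_t$.

The output $B^*$ is a design $B_t$ for which $\|Q_{B_t}g_t\|$ is smallest. Only covariances are used, so the other designs are never measured.

**Theorem 3.3.** For every design $A$ we have

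$$
\gamma^2\big(1-\Delta(A)\big)\,\varepsilon(B^*)\le\frac1T\sum_{t=1}^T\|Q_Ag_t\|^2\le\varepsilon(A),
$$

where

$$
\Delta(A):=\frac{2C_0^2|A|}{N}+\frac{2C_0}{T}\sum_{x\in A}\log\frac1{\mu_1(x)}.
$$

The middle term is a certificate: the average error over the selected functionals bounds the error of every competing design from below. The next corollary gives (1).

**Corollary 3.4.** Let $n\in\mathbb N$, $\delta\in(0,1]$ and $N:=\lceil8C_0^2n/\delta\rceil$. Then

$$
|B^*|\le 9C_0^3\,n/\delta\qquad\text{and}\qquad\varepsilon(B^*)\le\gamma^{-2}(1+\delta)\,\sigma_n
$$

in each of the following cases:

1. $S$ is finite, $\mu_1$ is uniform, and $T\ge N\log|S|$.
2. $S$ is infinite, $\sigma_n>0$, and $T$ is sufficiently large.

If $\sigma_n=0$, then $\varepsilon(B^*)\to0$ as $T\to\infty$.

In the first case, let $q_S$ be the smallest distance between points of $S$. Apart from step 2, a round takes a number of operations that is polynomial in $|S|$, $N$ and $\log(2+1/q_S)$. Here $\nu$ and $d$ are fixed, and we count arithmetic operations, evaluations of covariances, and eigenvalue problems of size at most $m$.

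Concatenating the outputs for $n=1,2,4,\dots$ and $\delta=1$ gives one sequence of points. If all $\sigma_n$ are positive, its first $Cn$ terms have error at most $2\gamma^{-2}\sigma_n$ for every $n$. Up to this oversampling, the sequence attains every rate that any choice of points attains. This includes the rates of [29] for point measurements whenever $M$ exists.

The method also applies to the error of the conditional mean, which is studied for $X=Y$ in [30].

**Theorem 3.5.** Omit step 2, and use in step 3 the score (10) below. Then every design $A$ satisfies

$$
\big(1-\Delta(A)\big)\min_{t\le T}\mathbb E\|Z-Z_{B_t}\|_E\le\mathbb E\|Z-Z_A\|_E .
$$

## 4 Examples

We first compare (1) with selections that ignore $X$.

**Example 4.1.** Let $Y$ be Brownian motion on $[1/2,1]$, as in [29, Example 4.1]. Assumption S holds with $\nu=1/2$. Let $(x_n)$ be any sequence of points, for instance the $P$-greedy points, and let $a_n\downarrow0$.

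Choose $n_1<n_2<\dots$ with $a_n\le4^{-l-1}$ for $n\ge n_l$. Choose disjoint intervals $I_l$ such that $I_l$ contains none of $x_1,\dots,x_{n_l}$. Let $h_l$ be the normalized second difference of $Y$ at the endpoints and the midpoint of $I_l$. The $h_l$ are orthonormal, and $h_l$ is orthogonal to $Y_x$ for $x\notin I_l$.

For $X:=\sum_l2^{-l}h_l$ we obtain $\varepsilon(\{x_1,\dots,x_n\})\ge a_n$ for all $n\ge n_1$. On the other hand, $4^{-3l-1}\le\sigma_{3l}\le4^{-l}$. So the given sequence converges arbitrarily slowly, while the reweighted greedy algorithm converges geometrically.

**Example 4.2.** Let $\xi$ be a Matérn field with $\nu\in\{1/2,3/2,5/2\}$, and let $S$ be any finite list of sensors with individual noise levels. Let $X\in\ell_\infty^J$ collect $J$ quantities of interest. These may be integrals of $\xi$, values far from the sensors or, for $\nu>1$, derivatives. Step 2 is then a comparison of $J$ numbers, and Corollary 3.4 holds with $\gamma=1$ and a constant independent of $J$ and $S$.

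The same holds for the largest posterior variance $\|\operatorname{cov}(X|Y_A)\|$ in place of $\varepsilon(A)$. Indeed, (4) stays true when $\operatorname{Var}(e'(X)|Y)$ is added to both squared norms, so the proof of Theorem 3.3 applies to these sums.

The next example shows why $B(\mu,N)$ cannot be a sample from $\mu$.

**Example 4.3.** Let $\xi$ be a Matérn field with $d=2$ and $\nu=3/2$, observed without noise, and let $X:=\partial_2\xi(0)$. Let $S$ consist of $J$ points on the horizontal axis near $0$ and their translates by $(0,h)$. Let first $h$, and then the $J$ points, tend to $0$.

In the limit, each vertical pair determines $X$. A design without a vertical pair gives no information, because $X$ is independent of the values on the axis by symmetry. In particular, the variance reduction is not submodular up to any constant.

Let $\mu$ be uniform on $S$. A uniformly random vertical pair has inclusion probabilities $2\mu$. By Corollary 3.2, $B(\mu,N)$ must contain a vertical pair near the limit once $N>2C_0^2$. In contrast, $N$ independent draws from $\mu$ contain one with probability at most $N^2/(4J)$.

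## 5 Proofs

In this section $C$ denotes constants that depend only on $\nu$ and $d$. We put $r_j:=2^{-j}$ and $L:=\lceil\nu\rceil+d>s$.

Fix a finite set $\Gamma\subset\mathbb B(0,1)$ that is unisolvent for polynomials of degree at most $k$. We call $c+r\Gamma$ the *stencil* with center $c$ and scale $r$.

**Lemma 5.1.**

1. Let $0<r\le1$. Let $\theta$ be smooth and supported in $\mathbb B(c,20r)$, with $|\partial^\alpha\theta|\le Cr^{-|\alpha|}$ for $|\alpha|\le L$. If $f\in H^s$ vanishes on $c+r\Gamma$, then $\|\theta f\|_{H^s}\le C\|f\|_{H^s}$.
2. If $v_1,\dots,v_n\in\mathcal H$, and at each point at most $C$ of their Sobolev parts and at most $C$ of their noise parts are non-zero, then $\|\sum_iv_i\|_{\mathcal H}^2\le C\sum_i\|v_i\|_{\mathcal H}^2$.

*Proof.* (1) Let $|\cdot|_s$ be the homogeneous Sobolev seminorm and $g(x):=f(c+rx)$, so that $|g|_s=r^\nu|f|_s$. Split $g=g_0+g_1$, where $\hat g_0$ is the restriction of $\hat g$ to the unit ball. Then $\|g_1\|_\infty\le C\|g_1\|_{H^s}\le C|g|_s$. Since $k+1>\nu$, the Cauchy–Schwarz inequality gives $\|\partial^\alpha g_0\|_\infty\le C|g|_s$ for $|\alpha|\ge k+1$.

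Because $g$ vanishes on $\Gamma$, the Taylor polynomial of $g_0$ of degree $k$ at $0$ is bounded by $C|g|_s$ on $\Gamma$. By unisolvence, so are its coefficients. Hence all derivatives of $g_0$ of order at most $L$ are bounded by $C|g|_s$ on $\mathbb B(0,20)$. This gives $\|\theta(c+r\,\cdot)\,g\|_{H^s}\le C|g|_s$. Scaling back multiplies the norm by at most $Cr^{-\nu}$.

(2) The squared norm of $H^s$ is equivalent to

$$
\|f\|_{L^2}^2+\iint|\Delta_h^Lf(x)|^2\,|h|^{-d-2s}\,dx\,dh,
$$

where $\Delta^L_h$ is the $L$-th difference. For each $(x,h)$, at most $C(L+1)$ summands contribute. The claim for the Sobolev parts follows from the Cauchy–Schwarz inequality, and the noise parts are treated in the same way. ∎

We next attach a hierarchy of cutoff functions to a finite set $D\subset\mathbb R^d$. Choose $D_0\subset D_1\subset\dots\subset D$ such that $D_j$ is a maximal subset with mutual distances at least $r_j$. A *node* is a pair $(j,a)$ with $a\in D_j$. It is *crowded* if some $b\in D_{j+1}\setminus\{a\}$ satisfies $|a-b|\le20r_j$.

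Fix a smooth $\phi$ with $\phi(x)=1$ for $|x|\le5$, $\phi(x)=0$ for $|x|\ge6$, and $0<\phi<1$ in between. Order $D$ and put

$$
\phi_{j,a}:=\phi\Big(\frac{\cdot-a}{r_j}\Big),\qquad
\theta_{j,a}:=\phi_{j,a}\prod_{b\in D_j,\ b<a}(1-\phi_{j,b}),
$$

$$
\Theta_j:=\sum_{a\in D_j}\theta_{j,a}=1-\prod_{a\in D_j}(1-\phi_{j,a}).
$$

By separation, the derivatives of order $|\alpha|$ of these functions are bounded by $C_\alpha r_j^{-|\alpha|}$.

**Lemma 5.2.**

1. $\Theta_j(x)=1$ if $\operatorname{dist}(x,D)\le4r_j$. In particular, $\Theta_j\theta_{j+1,b}=\theta_{j+1,b}$.
2. There are at most $C|D|$ crowded nodes.
3. If $(j,a)$ is not crowded, then $\theta_{j,a}(1-\Theta_{j+1})=\phi_{j,a}-\phi_{j+1,a}$.

*Proof.* (1) By maximality, every point of $D$ is within $r_j$ of $D_j$. For the second claim, note that $6r_{j+1}\le4r_j$.

(2) Put $D_l:=\emptyset$ for $l<0$. Let $(j,a)$ be crowded, with witness $b$. Then $a$ and $b$ are not both in $D_{j-5}$. So some $c\in D_{j+1}\setminus D_{j-5}$ lies within $20r_j$ of $a$. A given $c$ lies in this difference for at most six values of $j$. For each of them, at most $41^d$ points of $D_j$ are within $20r_j$ of $c$.

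(3) On $\mathbb B(a,6r_j)$, all cutoffs of levels $j$ and $j+1$ with other centers vanish. Moreover, $\phi_{j,a}\phi_{j+1,a}=\phi_{j+1,a}$. ∎

The following lemma says that information accumulates at most linearly, whatever the geometry and the noise. It is the only place where $\nu\notin\mathbb N$ is needed.

**Lemma 5.3.** For every finite $P\subset\mathbb R^d$ and every $w:P\to\mathbb R$,

$$
\|w\|_P^2\le C\,|P|\max_{F\subset P,\ |F|\le m}\|w\|_F^2 .
$$

*Proof.* We may assume that the maximum equals $1$. For each such $F$ there is then an $f_F$ with $\|f_F\|_{H^s}\le1$ and $|f_F-w|\le\tau$ on $F$. The Sobolev embedding and Theorem 2.1 give a $g$ with $\|g\|_{C^{k,\beta}}\le C$ and $|g-w|\le C\tau$ on $P$. Thus $w=g+\tau\zeta$ on $P$ with $\|\zeta\|_{\ell^2}^2\le C|P|$. It remains to find an $f\in H^s$ with $f=g$ on $P$ and $\|f\|_{H^s}^2\le C|P|$.

We use the hierarchy for $D=P$. Let $J_a$ be the Taylor polynomial of $g$ of degree $k$ at $a$. Put $V_j:=\sum_{a\in D_j}\theta_{j,a}J_a$ and

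$$
W_j:=V_{j+1}-\Theta_{j+1}V_j=\sum_{a\in D_j}\sum_{b\in D_{j+1}}\theta_{j,a}\,\theta_{j+1,b}\,(J_b-J_a).
$$

The second equality follows from Lemma 5.2(1). A non-zero term has $0<|a-b|<9r_j$, so its node $(j,a)$ is crowded.

Let $n_j$ be the number of crowded nodes of level $j$. The support of $W_j$ has volume at most $Cn_jr_j^d$, and Taylor's theorem gives $|\partial^\alpha W_j|\le C_\alpha r_j^{\nu-|\alpha|}$ for all $\alpha$. Therefore $\|W_j\|_{H^t}\le C_t\sqrt{n_j}\,r_j^{s-t}$ for integers $t\ge0$, and by interpolation for all $t\ge0$. For $i\le j$ we obtain

$$
|\langle W_i,W_j\rangle_{H^s}|\le\|W_i\|_{H^{2s}}\|W_j\|_{L^2}\le C\sqrt{n_in_j}\;2^{-(j-i)s}.
$$

Hence the finite sum $\sum_jW_j$ has squared norm at most $C\sum_jn_j\le C|P|$. Also $\|V_0\|_{H^s}^2\le C|P|$, since $V_0$ has bounded derivatives and a support of volume at most $C|P|$.

Put $f:=V_0+\sum_jW_j$. On $P$ all $\Theta_j$ equal $1$, so the sum telescopes to $V_j$ for large $j$. For large $j$ we have $V_j=g$ on $P$. ∎

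We now fix $\mu$ and $N$ and construct the cells.

*Anchors.* Call a half-open dyadic cube of side at most $1$, or a single point, *heavy* if its mass is at least $1/N$. Let $D$ consist of all heavy points and of one point of $S$ from each minimal heavy cube. The heavy points and the minimal heavy cubes are pairwise disjoint, so $|D|\le N$.

Every heavy cube meets $D$. Indeed, it contains either a minimal heavy cube or an infinite decreasing chain of heavy cubes, and the intersection of such a chain is a heavy point.

*Pieces.* Using the hierarchy of this set $D$, put $\vartheta_{j,a}:=\theta_{j,a}(1-\Theta_{j+1})$ and $U_{j,a}:=\{\vartheta_{j,a}\ne0\}$. By Lemma 5.2(1), $\sum_a\vartheta_{j,a}=\Theta_j-\Theta_{j+1}$, and

$$
2r_j<\operatorname{dist}(x,D)\le|x-a|<6r_j\qquad\text{for }x\in U_{j,a}. \tag{5}
$$

*Segments.* For each $a\in D$, the nodes $(j,a)$ that are not crowded form maximal runs of consecutive levels. Go through each run in increasing order of $j$, and close a *segment* as soon as the masses $\mu(U_{j,a})$ in it sum to at least $1/N$. What remains of the run is also a segment.

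*Cells.* Fix a smooth $\chi\ge0$ with $\{\chi\neq0\}=(-1,1)^d$ whose integer translates sum to $1$. There are three kinds of cells $i$, each with a function $\omega_i$ and a top level $j_i$.

- Each $z\in\mathbb Z^d$ gives an *outer* cell with $\omega_i:=\chi(\cdot-z)(1-\Theta_0)$ and $j_i:=0$.
- Each crowded node $(j,a)$ gives a cell with $\omega_i:=\vartheta_{j,a}$ and $j_i:=j$.
- Each segment $\{(l,a):j\le l<j'\}$ with $j'\le\infty$ gives a *ring* with $\omega_i:=\phi_{j,a}-\phi_{j',a}$ and $j_i:=j$. Here $\phi_{\infty,a}:=0$.

Cells of the last two kinds are called *inner*, and $a_i:=a$ is their center. Every node belongs to exactly one cell. We write $U_i:=\{\omega_i\ne0\}$.

**Lemma 5.4.**

1. There are at most $CN$ inner cells.
2. The $\omega_i$ are non-negative and sum to $1$ on $\mathbb R^d$.
3. $\mu(U_i\setminus D)\le C/N$ and $|U_i\cap D|\le1$.
4. Each $U_i$ meets at most $C$ of the sets $U_{i'}$.

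*Proof.* Suppose that $U_{j,a}$ meets $U_{l,b}$. By (5), $|j-l|\le1$ and $|a-b|<18r_j$. So each $U_{j,a}$ meets at most $C$ other pieces. If $(j,a)$ is not crowded, then $b\in D_{j+1}$ forces $b=a$.

(1) By this bounded overlap, $\sum_{j,a}\mu(U_{j,a})\le C$. So at most $CN$ segments are closed because of their mass. By Lemma 5.2(2), there are at most $CN$ crowded nodes and at most $CN$ runs.

(2) By Lemma 5.2(3), outside $D$ the function of a ring is the sum of the $\vartheta_{l,a}$ over its segment. Hence the sum of all $\omega_i$ telescopes to $1$ outside $D$. By (1), every $a\in D$ has exactly one infinite segment. Its function equals $1$ at $a$, and all other $\omega_i$ vanish there. This also proves $|U_i\cap D|\le1$.

(3) By (5), $U_{j,a}$ is covered by $C$ dyadic cubes of diameter at most $r_j$ that miss $D$. These cubes are not heavy, so $\mu(U_{j,a})\le C/N$. The same argument applies to outer cells, on which $\operatorname{dist}(\cdot,D)>4$. For rings, the bound now follows from the rule for closing segments.

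(4) An outer cell meets at most $C$ outer cells and only pieces of level $0$. Among the inner cells, a ring can meet only those containing $(j-1,a)$ and $(j',a)$. The remaining cases follow from the first paragraph. ∎

The next lemma shows that, up to polynomials, the Sobolev norm can be distributed over the cells.

**Lemma 5.5.** For every $u\in\mathcal H$ there are $u_i\in\mathcal H$ and polynomials $p_i$ of degree at most $L$, with $p_i=0$ for outer cells, such that

$$
u=u_i+p_i\ \text{ on }U_i,\qquad\sum_i\|u_i\|_{\mathcal H}^2\le C\|u\|_{\mathcal H}^2 .
$$

*Proof.* Write $u=f+\tau\zeta$. The noise part of $u_i$ is taken to be $\tau\zeta\mathbf 1_{U_i}$, which is admissible by Lemma 5.4(4).

For $f$ we use a compactly supported wavelet basis of class $C^{L+1}$, normalized in $H^s$, with the scaling functions included in level $0$, see [20]. It has the following properties:

- $\|\sum_\psi c_\psi\psi\|_{H^s}^2$ is equivalent to $\sum_\psi c_\psi^2$.
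- A wavelet of level $j$ has a support of diameter at most $Cr_j$, and $|\partial^\alpha\psi|\le Cr_j^{\nu-|\alpha|}$ for $|\alpha|\le L+1$.
- A ball of radius $r_j$ meets at most $C$ supports of level $j$.

Expand $f=\sum c_\psi\psi$ and keep the terms whose support meets $U_i$. Let $f_i^+$ be the sum of those of level at least $j_i$, and let $f_i^-$ be the sum of the others. Then $f=f_i^++f_i^-$ on $U_i$.

*Fine parts.* We claim that a wavelet of level $j$ with support $\Sigma$ occurs in at most $C$ of the $f_i^+$. This is clear for outer cells. Let $i$ be an inner cell with $j_i\le j$, and let $x\in\Sigma\cap U_i$.

If $x=a_i$, or if $x\in U_{l,a_i}$ for a node of the cell with $l\ge j$, then the cell contains the node $(j,a_i)$, and $a_i$ is within $6r_j$ of $\Sigma$. There are at most $C$ such nodes.

Otherwise $x\in U_{l,a_i}$ for a node of the cell with $l<j$. The function $\operatorname{dist}(\cdot,D)$ varies by at most $Cr_j$ on $\Sigma$. So (5) leaves at most $C$ possible levels $l<j$, and at most $C$ centers for each of them. This proves the claim, and hence $\sum_i\|f_i^+\|_{H^s}^2\le C\|f\|_{H^s}^2$.

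*Coarse parts.* If $j_i=0$, then $f_i^-=0$, and we put $p_i:=0$ and $h_i:=0$. Otherwise let $p_i$ be the Taylor polynomial of $f_i^-$ of degree $L$ at $a_i$, and put $h_i:=\phi_{j_i-1,a_i}(f_i^--p_i)$. Then $f_i^-=h_i+p_i$ on $U_i$.

By Taylor's theorem and scaling, a term $c_\psi\psi$ of level $j(\psi)<j_i$ contributes at most $C|c_\psi|2^{-(j_i-j(\psi))(L+1-\nu)}$ to $\|h_i\|_{H^s}$. There are at most $C$ such terms per level, and $L+1-\nu\ge d+1$. The Cauchy–Schwarz inequality gives

$$
\|h_i\|_{H^s}^2\le C\sum_{\psi\text{ in }f_i^-}2^{-(d+1)(j_i-j(\psi))}c_\psi^2 .
$$

A support of level $j$ meets at most $C2^{d(l-j)}$ cells of top level $l>j$. Hence $\sum_i\|h_i\|_{H^s}^2\le C\|f\|_{H^s}^2$. The functions $u_i:=f_i^++h_i+\tau\zeta\mathbf 1_{U_i}$ have the required properties. ∎

**Lemma 5.6.** Let $\mathcal L$ be a bounded subset of a Euclidean space whose span has dimension $q$. Let $\lambda_1,\dots,\lambda_q$ be selected by the weak greedy algorithm with parameter $1/2$. Then every $\lambda\in\mathcal L$ can be written as $\sum_lc_l\lambda_l$ with $1+\sum_l|c_l|\le3^q$.

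*Proof.* Let $e_1,\dots,e_q$ be the Gram–Schmidt orthonormalization of $\lambda_1,\dots,\lambda_q$. By the selection rule, $|\langle\lambda',e_l\rangle|\le2\langle\lambda_l,e_l\rangle$ for all $\lambda'\in\mathcal L$. Pairing $\lambda=\sum c_{l'}\lambda_{l'}$ with $e_l$ gives $|c_l|\le2(1+\sum_{l'>l}|c_{l'}|)$. The claim follows by downward induction on $l$. ∎

**Proof of Theorem 3.1.**

*Step 1: the design.* Put $S_i:=S\cap U_i$. For an outer cell let $\Gamma_i:=\emptyset$. For an inner cell, let $\Gamma_i$ be a stencil of scale $r_{j_i}$ whose center has distance between $8r_{j_i}$ and $9r_{j_i}$ from $a_i$. For a ring with $j'<\infty$, add to $\Gamma_i$ a stencil of scale $r_{j'}$ whose center is within $r_{j'}$ of $a_i$.

Since $S$ is countable, the centers can be chosen so that $\Gamma_i\cap S=\emptyset$. The points of $\Gamma_i$ are auxiliary and are never measured. They have positive distance from $U_i$, and $\tau$ vanishes on them. We have

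$$
\|\omega_iv\|_{\mathcal H}\le C\|v\|_{\mathcal H}\qquad\text{for all }v\in\mathcal H\text{ with }v|_{\Gamma_i}=0. \tag{6}
$$

For inner cells this is Lemma 5.1(1), applied separately to the two terms in the case of a ring. For outer cells it holds because $\omega_i$ has bounded derivatives.

Let $\mathcal L_i$ be the set of all $\lambda=\sum_{x\in F}c_x\delta_x$ with $F\subset S_i\cup\Gamma_i$, $|F|\le m$ and $\|\lambda\|_{\mathcal H'}\le1$. For an inner cell, let $\mathcal V_i$ be the space of functions on $S_i\cup\Gamma_i$ spanned by the monomials of degree at most $L$ and the indicator functions of the points of $\Gamma_i$. For an outer cell let $\mathcal V_i:=\{0\}$.

Represent each $\lambda\in\mathcal L_i$ by the vector of its values on these spanning functions. Each spanning function is the restriction of a test function, so we obtain a bounded set in a space of dimension at most $C$. Lemma 5.6 yields at most $C$ functionals $\lambda_{i,l}\in\mathcal L_i$ such that every $\lambda\in\mathcal L_i$ satisfies

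$$
\lambda=\sum_lc_l\lambda_{i,l}\ \text{ on }\mathcal V_i,\qquad\sum_l|c_l|\le C. \tag{7}
$$

Let $B_i$ be the set of points of $S_i$ that occur in the $\lambda_{i,l}$. It is empty for outer cells. Define

$$
B:=D\cup\bigcup_iB_i .
$$

By Lemma 5.4, $|B|\le CN$ and $|B\cap S_i|\le C$ for every $i$.

*Step 2: the score.* Let $g\in G_Y$ and $h:=Q_Bg$. By Assumption S and the Riesz representation theorem, there is a $u\in\mathcal H$ with

$$
u(x)=\mathbb E(hY_x)\ \text{ for }x\in S,\qquad\|u\|_{\mathcal H}^2\le\Lambda\|h\|^2 .
$$

This function vanishes on $B$. Define

$$
\eta_i:=\sup_{\lambda\in\mathcal L_i}\lambda(u\mathbf 1_{S_i})^2=\sup_{F\subset S_i\cup\Gamma_i,\ |F|\le m}\|u\mathbf 1_{S_i}\|_F^2 .
$$

Take $u_i$ and $p_i$ from Lemma 5.5. The restriction of $u\mathbf 1_{S_i}-u_i$ to $S_i\cup\Gamma_i$ equals $p_i$ on $S_i$, so it belongs to $\mathcal V_i$. Moreover, $\lambda_{i,l}(u\mathbf 1_{S_i})=0$, because $u$ vanishes on $B_i$. For $\lambda\in\mathcal L_i$, (7) therefore gives

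$$
\lambda(u\mathbf 1_{S_i})=\Big(\lambda-\sum_lc_l\lambda_{i,l}\Big)(u\mathbf 1_{S_i})=\Big(\lambda-\sum_lc_l\lambda_{i,l}\Big)(u_i).
$$

Hence $\eta_i\le C\|u_i\|_{\mathcal H}^2$, and

$$
\eta:=\sum_i\eta_i\le C\Lambda\|h\|^2. \tag{8}
$$

Put

$$
\ell_g:=\frac1\eta\sum_i\eta_i\,\mathbf 1_{S_i\setminus B},
$$

with $\ell_g:=0$ if $\eta=0$. Then $0\le\ell_g\le1$, and (3) follows from Lemma 5.4(3).

*Step 3: comparison with a design $A$.* Let $n_i:=|(A\setminus B)\cap S_i|$. If $n_i=0$, put $v_i:=0$. Otherwise the set

$$
P_i:=\big((A\cup B)\cap S_i\big)\cup\Gamma_i
$$

has at most $Cn_i$ points. By Lemma 5.3, there is a $v_i\in\mathcal H$ with $v_i=u\mathbf 1_{S_i}$ on $P_i$ and $\|v_i\|_{\mathcal H}^2\le Cn_i\eta_i$.

In both cases, $v_i=u$ on $(A\cup B)\cap S_i$ and $v_i=0$ on $\Gamma_i$. So the finite sum $\sum_i\omega_iv_i$ equals $u$ on $A\cup B$. Lemma 5.4(4), Lemma 5.1(2) and (6) yield

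$$
\|u\|_{A\cup B}^2\le C\sum_in_i\eta_i=C\eta\sum_{x\in A}\ell_g(x). \tag{9}
$$

Finally, taking the supremum over non-zero $c\in\mathbb R^{A\cup B}$ and using Assumption S, we get

$$
\|Q_Bg\|^2-\|Q_{A\cup B}g\|^2=\|\Pi_{A\cup B}h\|^2=\sup_c\frac{(\sum_xc_xu(x))^2}{\operatorname{Var}(\sum_xc_xY_x)}\le\Lambda\|u\|_{A\cup B}^2 .
$$

Together with (8) and (9), this proves (4) with $C_0=C\Lambda^2$. ∎

**Proof of Corollary 3.2.** Apply (4) to $g=e'(Z)$ and use $\|Q_Ag\|\ge\|Q_{A\cup B}g\|$. Then take the expectation over $A$. By (3), $\mathbb E_A\sum_{x\in A}\ell_g(x)\le C_0n/N$. ∎

**Proof of Theorem 3.3.** For every $x\in S$,

$$
0\ge\log\mu_{T+1}(x)=\log\mu_1(x)+\sum_{t=1}^T\Big(\log\big(1+\ell_t(x)\big)-\log\Big(1+\int\ell_t\,d\mu_t\Big)\Big).
$$

Since $y/2\le\log(1+y)\le y$ on $[0,1]$, (3) gives

$$
\sum_{t=1}^T\ell_t(x)\le2\log\frac1{\mu_1(x)}+\frac{2C_0T}{N}.
$$

So the average over $t$ of $C_0\sum_{x\in A}\ell_t(x)$ is at most $\Delta(A)$.

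Let $\rho:=\min_t\|Q_{B_t}g_t\|^2$. By step 2 of the algorithm, $\rho\ge\gamma^2\varepsilon(B^*)$. By (4),

$$
\|Q_Ag_t\|^2\ge\Big(1-C_0\sum_{x\in A}\ell_t(x)\Big)\rho,
$$

which holds trivially when the bracket is negative. Averaging over $t$ gives the first inequality if $\Delta(A)\le1$, and otherwise there is nothing to prove. The second inequality is (2). ∎

**Proof of Corollary 3.4.** The bound on $|B^*|$ follows from $|B^*|\le C_0N$. Let $|A|\le n$.

In the first case, $\Delta(A)\le4C_0^2n/N\le\delta/2$ and $(1-\delta/2)^{-1}\le1+\delta$.

In general, the limit of $\Delta(A)$ as $T\to\infty$ is at most $\delta/4$. Hence $\limsup_{T}\varepsilon(B^*)\le\gamma^{-2}(1-\delta/4)^{-1}\sigma_n$. This proves the second case and the statement for $\sigma_n=0$.

For the operation count, note that levels with $20r_j<q_S$ have no crowded nodes, and their pieces contain no point of $S$. Minimal heavy cubes contain at least two points, so they have diameter at least $q_S$. Thus only $O(\log(2+1/q_S))$ levels have to be inspected. The sets $S_i$ are found by comparing distances and coordinates, and cells with $S_i=\emptyset$ can be ignored. Each $\eta_i$ and each local greedy step requires a search over polynomially many sets $F$ with $|F|\le m$, with one linear system or eigenvalue problem of size at most $m$ for each. The values $u(x)$ follow from the usual kriging formula. ∎

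**Proof of Theorem 3.5.** Let $B=B(\mu,N)$, $R:=Z-Z_B$ and $\rho:=\mathbb E\|R\|_E$. We may assume $\rho>0$, and otherwise we use the score $0$. Since $B_{E'}$ is weak-$*$ compact and metrizable, there is a measurable choice of a random $e'\in B_{E'}$ with $e'(R)=\|R\|_E$. On $Q_BG_Y$ define the bounded quadratic form

$$
w(h):=\mathbb E\big[h\,e'(\mathbb E(hR))\big].
$$

Let $P$ be the orthogonal projection onto the span of an orthonormal system $h_1,\dots,h_q$ in $Q_BG_Y$. Put

$$
R_P:=\mathbb E(R|h_1,\dots,h_q)=\sum_lh_l\,\mathbb E(h_lR).
$$

The variables $R_P$ and $R-R_P$ are independent and centered, so by Jensen's inequality both have mean norm at most $\rho$. Since $\mathbb E\,e'(R_P)=\sum_lw(h_l)$, we obtain

$$
\sum_lw(h_l)\le\rho\qquad\text{and}\qquad\rho\ge\mathbb E\|R-R_P\|_E\ge\rho-\sum_lw(h_l).
$$

Thus $w$ is non-negative and has trace at most $\rho$. By the spectral theorem, $w(h)=\sum_j\langle h,g_j\rangle^2$ with $g_j\in Q_BG_Y$ and $\sum_j\|g_j\|^2\le\rho$. Define the score

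$$
\ell:=\frac1\rho\sum_j\|g_j\|^2\,\ell_{g_j}. \tag{10}
$$

It takes values in $[0,1]$ and satisfies (3).

For $P=\Pi_{A\cup B}-\Pi_B$ we have $R-R_P=Z-Z_{A\cup B}$. Jensen's inequality and (4) give

$$
\mathbb E\|Z-Z_A\|_E\ge\mathbb E\|Z-Z_{A\cup B}\|_E\ge\rho-\sum_j\|Pg_j\|^2\ge\Big(1-C_0\sum_{x\in A}\ell(x)\Big)\rho .
$$

The reweighting argument in the proof of Theorem 3.3 now applies without change. ∎

## 6 Additional Examples

The first example shows that the oversampling in (1) has the right order for polynomial-time methods.

**Example 6.1.** Let $S\subset\mathbb Z^d$ be finite and let the $Y_x$ be independent standard normal variables. Assumption S holds with $\tau=0$ and $\Lambda=\Lambda(\nu,d)$, because the periodized Matérn spectral density is continuous and positive.

Let $q\ge3$, and consider a $q$-uniform hypergraph on $S$. Let $X$ be the vector of the sums $\sum_{x\in h}Y_x$ over its edges $h$, with the maximum norm. Then $\varepsilon(B)=\max_h|h\setminus B|$. So $\varepsilon(B)\le q-1$ if $B$ is a vertex cover, and $\varepsilon(B)=q$ otherwise.

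Suppose that a polynomial-time algorithm always returned a design with

$$
|B|\le(q-2)n,\qquad\varepsilon(B)\le(1+1/q)\,\sigma_n .
$$

If $n$ is the size of a smallest vertex cover, then $\varepsilon(B)<q$, so $B$ is a cover. Trying all $n$ would approximate the smallest cover within the factor $q-2$. But approximation within any factor smaller than $q-1$ is NP-hard [11]. Hence the order $n/\delta$ cannot be improved unless P = NP.

The last example shows that finite smoothness matters in Theorem 3.1.

**Example 6.2.** Let $\xi$ have the covariance $e^{-(x-y)^2}$ on $\mathbb R$, observed without noise. Suppose that Theorem 3.1 held for all finite $S$ with one constant $C_0$. Fix $N>4C_0^2$ and $J\ge2C_0N$, and let $\mu$ be uniform on $S=\{h,2h,\dots,Jh\}$.

As $h\to0$, the divided differences of $\xi$ on $S$ converge to multiples of its derivatives at $0$, and these derivatives are linearly independent. By Newton's interpolation formula, $\|Q_BY_y\|$ is therefore of exact order $h^{|B|}$ for all $B\subset S$ and $y\in S\setminus B$.

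For small $h$, every additional point thus reduces the conditional variance of $g=Y_y$ by more than half. Then (4) forces $\ell_g\ge1/(2C_0)$ on $S\setminus B$, a set of mass at least $1/2$. This contradicts (3).
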